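\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Predictability of Equilibria in Nonatomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

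\begin{document}
\maketitle

\begin{abstract}
A planner knows the strategy sets of a nonatomic congestion game. Of the cost functions she knows only that they are continuous and strictly increasing. Every day she is shown a demand vector of total mass at most one, forecasts the equilibrium loads, and then observes them. We prove that there is always a forecasting rule that, along any infinite sequence of demands, errs by more than $\eps$ on only $O(\eps^{-1}\log\eps^{-1})$ days, with a constant that depends only on the number of resources. In particular, its total squared error is bounded. Up to the logarithm, this is the rate of one commodity on two parallel links, however many commodities there are.

We then determine what is gained when the loads are monotone in the demands. Suppose that each resource has a commodity that is confined to it. Then the loads are monotone for all costs if and only if the logarithm can be removed, and if and only if all ways of fitting costs to past observations have uniformly bounded total squared error. The constant in the rate is polynomial for matroid games and for networks with one origin. It can be exponential for networks with two origin-destination pairs, and for singleton games enlarged by copies of any one strategy set whose minimal members are not the bases of a matroid.
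\end{abstract}

\section{Introduction}

An equilibrium model is useful to the extent that it tells us what will happen in circumstances that have not been observed yet. Its answer depends on the payoffs, which are usually the least known part of the model. Routing games are a case in point. The road map is known and the vehicles can be counted, but the functions that turn traffic into perceived costs have to be postulated before the equilibrium of Wardrop (1952) can be computed.

Extrapolating directly from observed equilibria is also delicate. In the network of Braess (1968) a road is abandoned when the demand grows, and in the network of Fisk (1979) additional trips between two places relieve the road between two others. Cominetti, Dose, and Scarsini (2023) looked for games in which such reversals are impossible, on the ground that a planner can predict them more easily. They proved that singleton congestion games, and certain compositions of them, have monotone equilibrium loads. They also found that, on suitable regions, each load of a singleton game with strictly increasing costs depends on the demands through a single aggregate.

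As an order property, monotonicity is a weak tool for forecasting. Two demand vectors with many coordinates are seldom comparable, and it takes on the order of $\eps^{-k}$ observations to learn an arbitrary monotone Lipschitz function of $k$ demands within $\eps$. Our purpose is to measure how predictable equilibria really are when the costs are unknown, and how much of this is owed to monotonicity. It turns out that the one-dimensional behavior seen in singleton games has a counterpart in every congestion game.

\subsection{Our Results}

We consider games with $m$ resources, known strategy sets, and fixed unknown costs that are continuous and strictly increasing. No bound is assumed on the costs or on their slopes. The demands change arbitrarily from day to day, their total is at most one, and the loads are observed after each forecast. The error of a forecast is its largest error on a single resource.

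The first part of the paper (Section~\ref{sc:general}) deals with arbitrary strategy sets. Theorem~\ref{thm:catalog} shows that, for fixed $m$, a catalog of $2^{O(N\log N)}$ maps from demands to loads describes all cost vectors at once, up to a background load of $1/N$ on each resource. Theorem~\ref{thm:forecast} deduces that one forecasting rule, which need not be efficient, satisfies the following bounds simultaneously for all $\eps\in(0,1)$.

\begin{center}
\begin{tabular}{l|l}
strategy sets & number of errors larger than $\eps$\\
\hline
bases of matroids & $O(m^2\eps^{-1}\log m)$\\
all paths from a common origin & $O(m^3\eps^{-1}\log(m/\eps))$\\
arbitrary & $m^{O(m)}\,\eps^{-1}\log(2/\eps)$
\end{tabular}
\end{center}

\noindent
The number of commodities does not appear. The rule also adapts to the true costs: the last bound becomes polynomial in $m$ whenever the equilibrium is only polynomially sensitive to background loads. We give versions for random demands and for noisy observations and, for networks with one origin, a polynomial-time rule with a weaker polynomial bound.

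Section~\ref{sc:monotone} identifies the role of monotonicity. By Theorem~\ref{thm:calibration}, in a matroid game the planner may use \emph{any} costs that reproduce the past, and her total squared error will never exceed $m^6$. Theorem~\ref{thm:equivalence} concerns games in which each resource has a commodity confined to it. In this class a guarantee of that kind holds exactly when the loads are monotone for all costs. The optimal number of errors is then $O(\eps^{-1})$, and otherwise it is $\Theta(\eps^{-1}\log\eps^{-1})$.

Finally, Theorem~\ref{thm:exponential} shows that the first two lines of the table are at the boundary of polynomial predictability. With two origin-destination (OD) pairs, or with singleton commodities and copies of any one non-matroid strategy set, every rule can be forced to make $2^{\Omega(m)}$ errors larger than $1/10$.

Along the way we answer a question of Cominetti et al.\ (2023, remark~2), who asked whether equilibrium loads can be selected continuously when the costs are only continuous and nondecreasing. They can, with a Lipschitz constant that does not depend on the costs (Corollary~\ref{cor:selection}).

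\subsection{Related Work}

The continuity of equilibrium loads under strictly increasing costs goes back to Hall (1978). Fujishige et al.\ (2017) proved that equilibrium resource costs are monotone in matroid games, a class that contains the singleton and the constrained series-parallel games of Cominetti et al.\ (2023). They also showed that matroids are necessary for immunity to the weak Braess paradox. Chen, Wang, and Yu (2026) characterized the strategy sets that are immune to the strong Braess paradox. These results concern the direction in which an equilibrium moves.

Bounds on the size of the movement that do not depend on the costs were obtained for network flows by Granot and Veinott (1985), and for single-commodity routing games by Englert, Franke, and Olbrich (2010). The latter paper and Lin et al.\ (2011) contain multi-commodity networks that strongly amplify small changes, and an amplifier is one component of our exponential lower bound. Our Proposition~\ref{pr:stability} uses the decomposition technique behind the proximity theorems of Cook et al.\ (1986) and of Hochbaum and Shanthikumar (1990). The latter paper also approximates separable convex programs by piecewise linear ones, as we do.

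Bertsimas, Gupta, and Paschalidis (2015) estimate costs from observed equilibria by parametric and kernel methods. Their guarantees concern random samples, and they pass from approximate equilibria to accurate loads under strong monotonicity. Jungel et al.\ (2024) and Cardoso, Venturato, and Walpen (2025) predict traffic equilibria with neural networks. Bhaskar et al.\ (2014) use observed equilibria inside the ellipsoid method to find tolls for unknown polynomial costs, and Proposition~\ref{pr:efficient} uses the same device. The analogous problem for a consumer was studied by Beigman and Vohra (2006) and, for separable utilities, by Zadimoghaddam and Roth (2012). We know of no earlier bound on the errors of load forecasts that covers all increasing costs and arbitrary multi-commodity demands.

From learning theory we borrow the counting of sign patterns (Goldberg and Jerrum, 1995), the halving algorithm (Littlestone, 1988), and the use of several scales at once (see, e.g., Gaillard and Gerchinovitz, 2015). Our rates are close to those known for functions of one variable (Kimber and Long, 1995; Kot{\l}owski, Koolen, and Malek, 2016).

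\subsection{Organization of the paper}

Section~\ref{sc:model} describes the model and the forecasting problem. Section~\ref{sc:general} proves the general upper bounds, Section~\ref{sc:monotone} relates them to monotonicity, and Section~\ref{sc:beyond} contains the exponential lower bounds. Section~\ref{sc:summary} concludes. Two combinatorial lemmas are proved in Appendix~\ref{sc:proofs}, and Appendix~\ref{sc:symbols} collects the notation.

\section{Congestion Games and Forecasts}\label{sc:model}

A \emph{strategy structure} consists of
\begin{itemize}
\item a set $\cR$ of $m\ge2$ \emph{resources};
\item a finite set $\cH$ of \emph{commodities}, where commodity $h$ has a nonempty family $\cS^h$ of nonempty subsets of $\cR$, called \emph{strategies}.
\end{itemize}
We take the largest possible total demand as the unit of flow, so the demands range over $\cD=\{\mu\in\R_+^{\cH}:\sum_h\mu^h\le1\}$. A \emph{flow} splits each $\mu^h$ among the strategies in $\cS^h$. The resulting \emph{load vectors} form the polytope
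\[
\cX_\mu=\sum_{h\in\cH}\mu^h\operatorname{conv}\{\mathbf 1_s:s\in\cS^h\}\subset[0,1]^{\cR}.
\]
We write $\|\cdot\|$ for the maximum norm and $e_r$ for the $r$-th unit vector.

Let $\cC$ be the set of vectors $c=(c_r)_{r\in\cR}$ of continuous, strictly increasing functions $c_r:\R_+\to\R_+$, and put $c(x)=(c_r(x_r))_{r}$. A flow is a \emph{Wardrop equilibrium} if each commodity uses only its cheapest strategies. In terms of its load vector $x\in\cX_\mu$, this means that
\begin{equation}\label{eq:VI}
\ip{c(x)}{z-x}\ge0\quad\text{for all }z\in\cX_\mu .
\end{equation}
Condition \eqref{eq:VI} says that $x$ minimizes $\sum_r\int_0^{x_r}c_r$ over $\cX_\mu$ (Beckmann, McGuire, and Winsten, 1956). Hence it has exactly one solution, which we call $x(\mu;c)$. Deleting a strategy that strictly contains another strategy of the same commodity does not change $x(\mu;c)$, so we assume that each $\cS^h$ is an antichain. For a vector $g\in\R_+^{\cR}$ of \emph{background loads} we let $c^g_r(y)=c_r(y+g_r)$.

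A commodity is a \emph{singleton} commodity if all its strategies have one element. It is \emph{captive} to $r$ if $\{r\}$ is its only strategy. Two classes of structures will be singled out.
\begin{itemize}
\item In a \emph{matroid structure} each $\cS^h$ is the family of bases of a matroid. Fujishige et al.\ (2017, lemma~3.3) proved that the equilibrium cost of every resource is then nondecreasing in every demand. For $c\in\cC$ the same follows for $x(\mu;c)$.
\item In a \emph{single-origin network} the resources are the edges of a directed graph, and $\cS^h$ consists of all simple paths from a common origin to the destination of $h$. In this case we enlarge $\cX_\mu$ to the set of all vectors in $[0,1]^{\cR}$ that satisfy flow conservation. Each of them dominates the load vector of a flow on paths, so the solution of \eqref{eq:VI} stays the same.
\end{itemize}
We set $\kappa=1$ for these two classes and $\kappa=m^{m/2}$ for all other structures.

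A vector $u$ is \emph{feasible at} $x\in\cX_\mu$ if $x+\alpha u\in\cX_\mu$ for some $\alpha>0$. It \emph{conforms} to $w$ if $u_rw_r>0$ whenever $u_r\ne0$. The next lemma is of a classical kind, and we prove it in Appendix~\ref{sc:proofs}.

\begin{lemma}\label{lem:exchange}
Let $x,z\in\cX_\mu$. Then $z-x=\sum_i\alpha_iu_i$, where $\alpha_i>0$ and the $u_i$ are nonzero integer vectors with $\|u_i\|\le\kappa$ that conform to $z-x$ and are feasible at $x$. In a matroid structure each $u_i$ can be taken of the form $e_r-e_{r'}$. In the other cases each $-u_i$ can be taken feasible at $z$.
\end{lemma}

\begin{proposition}\label{pr:stability}
For all $c\in\cC$, $\mu\in\cD$, and $g\in\R_+^{\cR}$ we have $\|x(\mu;c^g)-x(\mu;c)\|\le\kappa\|g\|_1$.
\end{proposition}

\begin{proof}
Put $x=x(\mu;c)$, $z=x(\mu;c^g)$, and $w=z-x$. In a matroid structure, $z+g$ is the equilibrium of the matroid game obtained by adding captive demands $g$. Monotonicity gives $w\ge-g$, and the claim follows because $\sum_rw_r=0$.

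In the other cases, write $w=\sum_i\alpha_iu_i$ as in Lemma~\ref{lem:exchange}. By \eqref{eq:VI},
\[
\ip{c(z+g)}{u_i}\le0\le\ip{c(x)}{u_i}.
\]
So there is a resource $r=r(i)$ with $u_{i,r}\neq0$ and $u_{i,r}\,(c_r(z_r+g_r)-c_r(x_r))\le0$. As $c_r$ is strictly increasing and $u_i$ conforms to $w$, we get $w_r(w_r+g_r)\le0$, and thus $|w_r|\le g_r$. The coefficients $\alpha_i$ with $r(i)=r$ add up to at most $\sum_i\alpha_i|u_{i,r}|=|w_r|$. Therefore $\sum_i\alpha_i\le\|g\|_1$ and $\|w\|\le\kappa\|g\|_1$.
\end{proof}

\begin{corollary}\label{cor:selection}
For continuous nondecreasing costs, let $x^\circ(\mu)$ be the equilibrium load vector of least Euclidean norm. Then $\|x^\circ(\mu)-x^\circ(\mu')\|\le(\kappa m+1)\|\mu-\mu'\|_1$ for all $\mu,\mu'\in\R_+^{\cH}$.
\end{corollary}

\begin{proof}
After a change of unit we may assume $\mu,\mu'\in\cD$. Suppose first that $c\in\cC$ and $\mu\le\mu'$. Take an equilibrium flow for $\mu'$ and scale each commodity down to the demand $\mu^h$. Let $z$ be the resulting load vector and $g=x(\mu';c)-z$. Then $z=x(\mu;c^g)$ and $0\le g_r\le\|\mu'-\mu\|_1$, so Proposition~\ref{pr:stability} gives the bound. For a general pair, pass through the componentwise minimum of $\mu$ and $\mu'$. Finally, for nondecreasing costs, $x^\circ(\mu)$ is the limit as $\eta\downarrow0$ of the equilibria for the costs $c_r(y)+\eta y$ (Attouch, 1996), and the bound does not depend on $\eta$.
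\end{proof}

\begin{definition}
For $L\ge1$, a cost vector $c\in\cC$ is \emph{$L$-stable} if $\|x(\mu;c^g)-x(\mu;c)\|\le L\|g\|$ for all $\mu\in\cD$ and $g\in[0,1]^{\cR}$.
\end{definition}

\begin{remark}\label{rm:stable}
By Proposition~\ref{pr:stability}, every $c\in\cC$ is $\kappa m$-stable. Particular costs can do much better. Suppose that all difference quotients of all the $c_r$ on $[0,2]$ are within a factor $\Lambda$ of each other. Adding the inequalities \eqref{eq:VI} for the two equilibria gives $\sum_rq_r(w_r+g_r)w_r\le0$, where $w$ is their difference and the $q_r$ are difference quotients. By the Cauchy--Schwarz inequality $\sum_rq_rw_r^2\le\sum_rq_rg_r^2$, so $c$ is $\sqrt{\Lambda m}$-stable in every structure.
\end{remark}

We now describe the planner's problem. A vector $c\in\cC$ is fixed and hidden from her. On day $t=1,2,\dots$ she learns $\mu_t\in\cD$, announces $\hat x_t\in[0,1]^{\cR}$, and then observes $x_t=x(\mu_t;c)$. She never observes a cost.

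\begin{definition}
A \emph{forecasting rule} determines $\hat x_t$ from the structure, the pairs $(\mu_s,x_s)$ with $s<t$, and $\mu_t$. We let $E(\eps)$ be the number of days with $\|\hat x_t-x_t\|>\eps$, and $M(\eps)$ the least bound on $E(\eps)$ that some rule guarantees for all $c\in\cC$ and all demand sequences. A \emph{calibration rule} is one that announces $x(\mu_t;\hat c_t)$ for some $\hat c_t\in\cC$ such that $x(\mu_s;\hat c_t)=x_s$ for all $s<t$.
\end{definition}

\begin{example}\label{ex:two-links}
Take one commodity and two parallel links. Let $\varphi$ be continuous with $\varphi(0)=0$, and suppose that $\varphi(\mu)$ and $\mu-\varphi(\mu)$ are strictly increasing. If the costs are the inverses of these two functions, the load of the first link is $\varphi(\mu)$. We can prescribe $\varphi(i/n)=i/(2n)\pm1/(5n)$ for $i=1,\dots,n$ with arbitrary signs. Choosing each sign against the forecast produces $n$ errors of size at least $1/(5n)$. Hence $M(\eps)\ge1/(5\eps)-1$.
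\end{example}

\section{Predictability in General Congestion Games}\label{sc:general}

The class $\cC$ is not compact, and costs that are uniformly close can have distant equilibria. For this reason we do not approximate the costs. We record only the outcomes of finitely many comparisons between sums of their values. For $N\ge1$ define
\[
\ell(N)=\begin{cases}m\log_2(2m)&\text{for a matroid structure,}\\ m^2\log_2(9\kappa N)&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:catalog}
For every strategy structure and every integer $N\ge1$ there is a family $\cA_N$ of at most $2^{N\ell(N)}$ maps $A:\cD\to[0,1]^{\cR}$ with the following property. For each $c\in\cC$ there is one map $A\in\cA_N$ such that, for every $\mu\in\cD$,
\[
A(\mu)=x(\mu;c^g)\quad\text{for some }g\in[0,1/N]^{\cR}.
\]
In particular, if $c$ is $L$-stable, then $\|A(\mu)-x(\mu;c)\|\le L/N$ for all $\mu\in\cD$.
\end{theorem}

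\begin{proof}
Given $c$, let $\theta_{r,j}=c_r(j/N)$ for $j=1,\dots,N$. Let $\Psi_r:\R\to\R$ be a convex piecewise linear function with slope $\theta_{r,j}$ on $[(j-1)/N,j/N]$, whose first and last pieces are prolonged to infinity. Put $\Psi_\theta(z)=\sum_r\Psi_r(z_r)$, and let $A_\theta(\mu)$ be the minimizer of $\Psi_\theta$ over $\cX_\mu$ that has least Euclidean norm.

Let $z=A_\theta(\mu)$. There is a subgradient $\tau\in\partial\Psi_\theta(z)$ such that $z$ minimizes $\ip{\tau}{\cdot}$ over $\cX_\mu$. By construction $c_r(z_r)\le\tau_r\le c_r(z_r+1/N)$. Hence $\tau=c(z+g)$ for some $g\in[0,1/N]^{\cR}$, which means that $z=x(\mu;c^g)$. It remains to count the maps $A_\theta$ as $c$ ranges over $\cC$.

Let $U$ be the set of vectors $e_r-e_{r'}$ for a matroid structure, and the set of integer vectors of norm at most $\kappa$ otherwise. Consider the linear forms
\begin{equation}\label{eq:forms}
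\theta\longmapsto\sum_{r\in\cR}u_r\theta_{r,j_r},\qquad u\in U,\quad (j_r)_r\in\{1,\dots,N\}^{\cR}.
\end{equation}
For $u\in U$, the directional derivative $\Psi'_\theta(z;u)$ is one of these forms, with an index $j_r$ that depends only on $z_r$ and on the sign of $u_r$. Moreover, $\Psi'_\theta(z;\cdot)$ is additive on vectors that conform to a common vector. By Lemma~\ref{lem:exchange}, a point $z\in\cX_\mu$ therefore minimizes $\Psi_\theta$ if and only if $\Psi'_\theta(z;u)\ge0$ for all $u\in U$ that are feasible at $z$. Thus the signs of the forms \eqref{eq:forms} determine the set of minimizers for every $\mu$, and so they determine the map $A_\theta$.

Let $F(Q,p)$ be the largest number of sign vectors in $\{-,0,+\}^Q$ attained by $Q$ linear forms on $\R^p$. A new form splits into three only the cells that its kernel cuts. So $F(Q,p)\le F(Q-1,p)+2F(Q-1,p-1)$, and by induction $F(Q,p)\le(2Q+1)^p$. Here $p=mN$ and $Q\le(3\kappa N)^m$, which gives at most $(9\kappa N)^{m^2N}$ maps.

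For a matroid structure the signs are determined by the weak order of the $mN$ numbers $\theta_{r,j}$. List these numbers in nondecreasing order, and record for each entry its resource and whether it equals the preceding entry. Since $\theta_{r,j}$ increases with $j$, the record determines the weak order. This gives at most $(2m)^{mN}$ maps.
\end{proof}

\begin{theorem}\label{thm:forecast}
Every strategy structure has a forecasting rule such that, for every $L\ge1$, every $L$-stable $c\in\cC$, every sequence of demands in $\cD$, and every $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
E(\eps)\le\frac{32L}{\eps}\;\ell\Big(\frac{8L}{\eps}\Big).
\end{equation}
In particular, for every $c\in\cC$ and every sequence of demands this rule satisfies:
\begin{enumerate}[\upshape(a)]
\item $E(\eps)\le32\,\kappa m^3\eps^{-1}\log_2(72\kappa^2m/\eps)$;
\item $E(\eps)\le32\,m^2\eps^{-1}\log_2(2m)$ if the structure is a matroid structure;
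\item for each $p>1$, the sum $\sum_{t}\|\hat x_t-x_t\|^p$ is bounded by a function of $m$ and $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first build a rule for each accuracy $2^{-j}$, $j\ge1$, and then combine these rules.

Call a pair $(N,A)$ with $A\in\cA_N$ a \emph{candidate}, and give it the weight $2^{-N-N\ell(N)}$. The total weight is at most one. Rule $j$ discards a candidate as soon as $\|A(\mu_t)-x_t\|>2^{-j}$ on some day. Its forecast $\hat x^j_t$ is, in each coordinate, a weighted median of the values $A(\mu_t)$ of the remaining candidates. Say that rule $j$ \emph{fails} if $\|\hat x^j_t-x_t\|>2^{-j}$. Each failure discards at least half of the remaining weight. By Theorem~\ref{thm:catalog}, some candidate with $N=N_j:=\lceil L2^j\rceil$ is never discarded. So rule $j$ fails at most $N_j+N_j\ell(N_j)\le2N_j\ell(N_j)$ times.

On day $t$ let $B_0=[0,1]^{\cR}$. For $j\ge1$ let
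\[
B_j=\{z\in B_{j-1}:\|z-\hat x^j_t\|\le2^{-j}\}
\]
if this set is nonempty, and $B_j=B_{j-1}$ otherwise. These sets are nonempty, compact, and nested, and we announce a point $\hat x_t$ of their intersection. If none of the rules $1,\dots,j$ fails on day $t$, then $x_t\in B_j$ and $B_j$ has diameter at most $2^{1-j}$.

Given $\eps$, take the least $j$ with $2^{1-j}\le\eps$, so that $2^j<4/\eps$. An error larger than $\eps$ requires a failure of some rule $i\le j$. As $N_i\le2L2^i$, we have $N_i\le8L/\eps$ for $i\le j$ and $\sum_{i\le j}N_i\le16L/\eps$. This proves \eqref{eq:main}. Parts (a) and (b) follow by taking $L=\kappa m$. Part (c) follows from (a), because the sum equals $\int_0^1p\,\eps^{p-1}E(\eps)\,d\eps$.
\end{proof}

\begin{remark}
The rule does not need to know $L$. As $\kappa$ enters \eqref{eq:main} only through its logarithm, that bound is polynomial in $m$ and $L$ for every structure. Parts (a)--(c) also hold for continuous nondecreasing costs when $x_t=x^\circ(\mu_t)$. Indeed, $\cA_N$ is finite, so one of its maps serves the costs $c_r(y)+\eta y$ along a sequence $\eta\downarrow0$.
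\end{remark}

\begin{remark}
The bounds do not involve $|\cH|$, so we may include one commodity for every possible strategy set on $\cR$. Thus part (a), with $\kappa=m^{m/2}$, remains valid when the strategy sets change from day to day and are announced with the demands. This covers road closures and new OD pairs.
\end{remark}

The catalog has two further consequences. When the demands are random, every calibration is accurate. When the observations are noisy, or do not come from an equilibrium at all, one can still compete with the best costs in hindsight.

\begin{corollary}\label{cor:statistics}
Fix a strategy structure.
\begin{enumerate}[\upshape(a)]
\item Let $c\in\cC$, let $\eps,\beta\in(0,1)$, and put $N=\lceil2\kappa m/\eps\rceil$. Draw $\mu_1,\dots,\mu_n$ independently from any distribution $\nu$ on $\cD$. With probability at least $1-\beta$, every $\hat c\in\cC$ that has the same equilibrium loads as $c$ at $\mu_1,\dots,\mu_n$ satisfies
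\[
\nu\{\mu:\|x(\mu;\hat c)-x(\mu;c)\|>\eps\}\le\frac{N\ell(N)+\ln(1/\beta)}{n}.
\]
\item For each $r\in\cR$ and $T\ge2$ there is a rule that predicts $\hat y_t$ from $\mu_t$ and the past and that satisfies, for every sequence $(\mu_t,y_t)\in\cD\times[0,1]$,
\[
\sum_{t=1}^T(\hat y_t-y_t)^2\le\inf_{c\in\cC}\sum_{t=1}^T(x_r(\mu_t;c)-y_t)^2+C\,T^{1/3}(\ln T)^{2/3},
\]
where $C$ depends only on $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $p$ be the right-hand side, which we may assume to be less than one. The maps in $\cA_N$ are semialgebraic, hence measurable. Call $A\in\cA_N$ \emph{bad} if it differs from $x(\cdot\,;c)$ by more than $\eps/2$ on a set of measure larger than $p$. The probability that some bad map is within $\eps/2$ of all the observed loads is at most $|\cA_N|e^{-pn}\le\beta$. The map that Theorem~\ref{thm:catalog} assigns to $\hat c$ is everywhere within $\eps/2$ of $x(\cdot\,;\hat c)$. So, outside that event, it is not bad, and the claim follows.

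(b) Consider a class of functions with values in $[-1,1]$ and covering numbers $\mathcal N(\eps)$ in the uniform norm. For any $\gamma\in(1/T,1)$, the forecaster of Gaillard and Gerchinovitz (2015) has square-loss regret against this class, for outcomes in $[-1,1]$, of at most an absolute constant times
\[
1+\ln\mathcal N(\gamma)+\sqrt T\int_0^{\gamma/2}\sqrt{\ln\mathcal N(\eps)}\,d\eps .
\]
For the class $\{x_r(\cdot\,;c):c\in\cC\}$, Theorem~\ref{thm:catalog} gives $\ln\mathcal N(\eps)=O(\eps^{-1}\ln(2/\eps))$. Take $\gamma=(T^{-1}\ln T)^{1/3}$.
\end{proof}

We make no claim about the running time of the rule in Theorem~\ref{thm:forecast}. With one origin, a weaker bound can be attained efficiently.

\begin{proposition}\label{pr:efficient}
Given a single-origin network and $\eps\in(0,1)$, there is a rule for which $E(\eps)$ is bounded by a polynomial in $m$ and $1/\eps$, for all $c\in\cC$ and all sequences of rational demands. Its daily running time is polynomial in $m$, $1/\eps$, and the encoding length of $\mu_t$.
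\end{proposition}

\begin{proof}
Let $N=\lceil3m/\eps\rceil$ and define $\theta$ from the true costs as in Theorem~\ref{thm:catalog}. Consider all strict homogeneous inequalities with coefficients in $\{0,\pm1\}$ that $\theta$ satisfies. They define a nonempty open cone, whose intersection with the unit ball contains a ball of radius $2^{-\mathrm{poly}(mN)}$. Hence the ellipsoid method, fed at each step with one of these inequalities that its center $\hat\theta$ violates, performs only $\mathrm{poly}(mN)$ steps in total (see Maass and Tur\'an, 1994).

We perform steps until $0<\hat\theta_{r,1}<\dots<\hat\theta_{r,N}$ for all $r$, and then announce a minimizer $z$ of $\Psi_{\hat\theta}$ over $\cX_{\mu_t}$. This is a minimum-cost flow problem. Suppose that $\|z-x_t\|>\eps$. The circulation $z-x_t$ is a positive combination of at most $m$ conforming signed cycles, so on one of them all the discrepancies $|z_r-x_{t,r}|$ exceed $3/N$. Reading $x_t$ within $1/(2N)$, a graph search then finds a conforming signed cycle $u$ on which they all exceed $2/N$. For each edge $r$ of $u$, choose $j_r$ so that $[(j_r-1)/N,j_r/N]$ lies strictly between $x_{t,r}$ and $z_r$. Since $u$ is feasible at $x_t$ and $-u$ is feasible at $z$,
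\[
\sum_ru_r\theta_{r,j_r}>\ip{c(x_t)}{u}\ge0,\qquad \sum_ru_r\hat\theta_{r,j_r}\le-\Psi'_{\hat\theta}(z;-u)\le0.
\]
Thus every error larger than $\eps$ yields a step of the ellipsoid method.
\end{proof}

\section{Monotonicity and Calibration}\label{sc:monotone}

In a matroid game an equilibrium reveals only comparisons between two resources. For each pair $r,r'$, the unknown is the increasing curve $c_r(p)=c_{r'}(q)$ in the unit square. This is the curve along which two loads with equal costs move comonotonically in Cominetti et al.\ (2023). We show that every wrong calibration uncovers a definite area on one side of such a curve.

\begin{theorem}\label{thm:calibration}
In a matroid structure, every calibration rule satisfies $\sum_t\|\hat x_t-x_t\|_1^2\le m^6$, for all $c\in\cC$ and all sequences of demands in $\cD$.
\end{theorem}

\begin{proof}
For an ordered pair $(r,r')$, let $K_t^{rr'}$ be the union of the rectangles $[x_{s,r},1]\times[0,x_{s,r'}]$ over the days $s<t$ on which $e_r-e_{r'}$ is feasible at $x_s$. The costs $\hat c$ chosen on day $t$ reproduce these days, so by \eqref{eq:VI}
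\begin{equation}\label{eq:known}
\hat c_r(p)\ge\hat c_{r'}(q)\quad\text{for all }(p,q)\in K_t^{rr'}.
\end{equation}
Write $x=x_t$ and $z=\hat x_t$. By Lemma~\ref{lem:exchange}, $z-x=\sum\alpha_{rr'}(e_r-e_{r'})$, where the sum is over at most $m^2/4$ pairs such that $e_r-e_{r'}$ is feasible at $x$ and
\[
0<\alpha_{rr'}\le\min\{z_r-x_r,\;x_{r'}-z_{r'}\}.
\]
Call such a pair \emph{wrong} if $\hat c_r(z_r)\le\hat c_{r'}(z_{r'})$, and \emph{right} otherwise. For a wrong pair we have $\hat c_r(p)<\hat c_{r'}(q)$ on the open rectangle $(x_r,z_r)\times(z_{r'},x_{r'})$. By \eqref{eq:known} this rectangle is disjoint from $K_t^{rr'}$, and it is contained in $K_{t+1}^{rr'}$. So the total area of the sets $K^{rr'}$ grows on day $t$ by at least $\sum_{\text{wrong}}\alpha_{rr'}^2$.

We claim that the wrong pairs carry at least a fraction $1/m$ of the total coefficient. Let $\rho_r\in\{0,\dots,m-1\}$ be the number of resources that are strictly cheaper than $r$ under $\hat c(z)$. If $e_r-e_{r'}$ is feasible at $z$, then $\rho_r\ge\rho_{r'}$ by \eqref{eq:VI}. Applying Lemma~\ref{lem:exchange} at the point $z$ gives $\ip{\rho}{x-z}\ge0$. Hence
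\[
0\ge\sum\alpha_{rr'}(\rho_r-\rho_{r'})\ge\sum_{\text{right}}\alpha_{rr'}-(m-1)\sum_{\text{wrong}}\alpha_{rr'},
\]
which proves the claim. Since $\sum\alpha_{rr'}=\|z-x\|_1/2$, the Cauchy--Schwarz inequality yields $\sum_{\text{wrong}}\alpha_{rr'}^2\ge\|z-x\|_1^2/m^4$. The total area never exceeds $m^2$, and the theorem follows.
\end{proof}

For the converse we use the fact that every other strategy set contains the choice found in Fisk's network, between one resource and a pair of resources. The next lemma is a form of the $(1,2)$-exchange property of Ackermann, R\"oglin, and V\"ocking (2009). A short proof is in Appendix~\ref{sc:proofs}.

\begin{lemma}\label{lem:triple}
Let $\cT$ be a nonempty antichain that is not the family of bases of a matroid. Then there are a set $W$ and distinct elements $a,b,d\in W$ such that every member of $\cT$ contained in $W$ includes $\{d\}$ or $\{a,b\}$. Moreover, each of these two sets is the \emph{trace} $s\cap\{a,b,d\}$ of some member $s\subset W$.
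\end{lemma}

\begin{theorem}\label{thm:equivalence}
Suppose that every resource has a captive commodity. Then the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item For every $c\in\cC$, all the equilibrium loads are nondecreasing in every demand.
\item The structure is a matroid structure.
\item $M(\eps)=O(\eps^{-1})$ as $\eps\to0$.
\item The sum $\sum_t\|\hat x_t-x_t\|^2$ is bounded uniformly over calibration rules, costs in $\cC$, and demand sequences.
\end{enumerate}
When they fail, $M(\eps)=\Theta(\eps^{-1}\log\eps^{-1})$, and a calibration rule can make $\Omega(\eps^{-3})$ errors larger than $\eps$.
\end{theorem}

The equivalence of (a) and (b) is essentially due to Fujishige et al.\ (2017).

\begin{proof}
We have seen that (b) implies (a), (c), and (d). Suppose that the strategy set of some commodity $h$ is not a family of bases, and take $W,a,b,d$ from Lemma~\ref{lem:triple}. We use $h$ to compare sums of costs.

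Fix $n\ge2$, let $\omega=1/(6n)$, and let $J_i=[(2i-2)\omega,(2i-1)\omega]$ for $i=1,\dots,n$. Let $(\alpha_i)$ and $(\beta_j)$ be strictly increasing lists of $n$ positive integers, and let $(\gamma_l)$ be a strictly increasing list of $n$ numbers in $\{3/2,5/2,\dots\}$. Define
\[
c_a(y)=\alpha_i+y/10\ \text{ on }J_i,\qquad c_b(y)=\beta_j+y/10\ \text{ on }J_j,\qquad c_d(y)=\gamma_l+y/10\ \text{ on }J_l,
\]
and extend these functions so that they are continuous and strictly increasing. The other resources of $W$ cost $y/(10m)$. The resources outside $W$ cost $y$ plus a constant so large that $h$ never uses them.

The \emph{test} $(i,j,l)$ gives demand $\omega$ to $h$, demands $(2i-2)\omega$, $(2j-2)\omega$, $(2l-2)\omega$ to the commodities captive to $a$, $b$, $d$, and no demand to the others. It belongs to $\cD$, and the loads of $a,b,d$ lie in $J_i,J_j,J_l$ whatever $h$ does. The terms proportional to $y$ add less than $1/2$ to the cost of any strategy contained in $W$. Therefore $h$ uses only strategies with trace $\{a,b\}$ if $\alpha_i+\beta_j<\gamma_l$, and only strategies with trace $\{d\}$ if $\alpha_i+\beta_j>\gamma_l$. Among the strategies with a given trace, the equilibrium does not depend on the three lists. So each test has just two possible load vectors, and they are at distance $\omega$.

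\emph{Failure of} (a). Let $\alpha_i=i$, $\beta_j=j$, and $\gamma_l=l+3/2$. From the test $(1,1,1)$ to the test $(2,1,1)$ one demand increases, and the load of $b$ drops from $\omega$ to $0$.

\emph{Failure of} (c). Let $n$ be a power of two with $1/(24\eps)\le n<1/(12\eps)$. For a function $\pi$ from $\{1,\dots,n\}$ to itself, let $\alpha_i=2ni$, $\beta_j=j$, and $\gamma_l=2nl+\pi(l)+1/2$. The test $(i,j,i)$ reveals whether $j\le\pi(i)$, and nothing else. Determine $\pi(1),\dots,\pi(n)$ by bisection. On each of these $n\log_2n$ days both outcomes are consistent with the past, and we choose the one farther from the forecast. Each error is at least $\omega/2>\eps$, so $M(\eps)\ge n\log_2n$. Theorem~\ref{thm:forecast}(a) is the matching upper bound.

\emph{Failure of} (d). For a positive integer $v$, let $c^{(v)}$ be given by $\alpha_i=n^2i$, $\beta_j=nj$, and $\gamma_l=l+v-1/2$. Assign to the test $(i,j,l)$ the value $n^2i+nj-l$. These values are distinct positive integers, and under $c^{(v)}$ the trace $\{a,b\}$ is used exactly in the tests of value less than $v$. Let the true costs correspond to a $v$ larger than all the values, and present the $n^3$ tests in increasing order of value. On the day of the test with value $v$, the costs $c^{(v)}$ reproduce the past and predict the wrong trace. So a calibration rule makes $n^3$ errors of size $\omega$, and its total squared error is $n/36$.
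\end{proof}

\begin{example}
Fisk's network has the three edges $a$, $b$, $d$, captive traffic on $a$ and on $b$, and a commodity that chooses between $\{a,b\}$ and $\{d\}$. Once captive traffic is added on $d$, Theorem~\ref{thm:equivalence} applies. Thus the logarithm in Theorem~\ref{thm:forecast}(a) is needed already for three resources.
\end{example}

\section{Beyond Matroids and Single Origins}\label{sc:beyond}

For a fixed structure, the lack of monotonicity costs at most a logarithm. As the structure grows it can cost much more. The reason is that one cost function can store exponentially many independent bits in exponentially short intervals of load, and the rest of the game can magnify the bit that the demand selects.

\begin{theorem}\label{thm:exponential}
For every $n\ge2$, each of the following classes contains a structure with $O(n)$ resources and $M(1/10)\ge2^{n-2}$:
\begin{enumerate}[\upshape(a)]
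\item acyclic networks with two OD pairs, each of which may use all its paths;
\item structures whose commodities are singleton commodities or have a relabeled copy of $\cT$ as strategy set, where $\cT$ is any fixed nonempty antichain that is not the family of bases of a matroid.
\end{enumerate}
\end{theorem}

The next lemma allows us to prescribe loads and costs at finitely many points only.

\begin{lemma}\label{lem:bits}
Let $\mu_1,\dots,\mu_K\in\cD$. For $i\le K$ and $\sigma\in\{0,1\}$, let $\tau^{i\sigma}$ be a positive vector and let $x^{i\sigma}$ minimize $\ip{\tau^{i\sigma}}{\cdot}$ over $\cX_{\mu_i}$. Suppose that the resources can be divided into two types so that, for all $(i,\sigma)$ and $(j,\sigma')$,
\begin{enumerate}[\upshape(A)]
\item for $r$ of the first type, $x_r^{i\sigma}<x_r^{j\sigma'}$ implies $\tau_r^{i\sigma}<\tau_r^{j\sigma'}$;
\item for $r$ of the second type, $i<j$ implies $x_r^{i\sigma}<x_r^{j\sigma'}$ and $\tau_r^{i\sigma}<\tau_r^{j\sigma'}$.
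\end{enumerate}
If $\|x^{i0}-x^{i1}\|>2\eps$ for all $i$, then $M(\eps)\ge K$.
\end{lemma}

\begin{proof}
We define a cost vector $c\in\cC$ for each string of bits $(\sigma_1,\dots,\sigma_K)$.

For $r$ of type (B), choose disjoint compact intervals $I_{r,1},\dots,I_{r,K}$, where $I_{r,i}$ is a neighborhood of $x_r^{i0}$ and $x_r^{i1}$ in $\R_+$. On $I_{r,i}$ let $c_r(y)=\tau_r^{i\sigma_i}+\gamma(y-x_r^{i\sigma_i})$. If $\gamma>0$ is small, then for every string these pieces extend to a nonnegative, continuous, strictly increasing function.

For $r$ of type (A) and $\eta>0$, consider the $2K$ points $(x_r^{i\sigma}+\eta\tau_r^{i\sigma},\,\tau_r^{i\sigma})$. Any two of them either coincide or are strictly ordered in both coordinates. Let $c_r$ be a continuous strictly increasing function through the origin and all these points. It does not depend on the string.

Now $x^{i\sigma_i}=x(\mu_i;c^g)$, where $g_r=\eta\tau_r^{i\sigma_i}$ for type (A) and $g_r=0$ for type (B). By Proposition~\ref{pr:stability}, $x(\mu_i;c)$ is within $O(\eta)$ of $x^{i\sigma_i}$. For small $\eta$ its coordinates of type (B) lie in the intervals $I_{r,i}$, where the costs depend only on $\sigma_i$. By \eqref{eq:VI}, it is then the equilibrium for every string with the same $i$-th bit. Its two possible values are more than $2\eps$ apart when $\eta$ is small. Presenting $\mu_1,\dots,\mu_K$ and choosing each bit against the forecast gives $K$ errors larger than $\eps$.
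\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
We first describe loads and costs for an abstract system of populations, and then realize this system in the two classes.

\emph{The loads.} Let $K=2^{n-2}$ and $\delta=2^{-n-2}$. Put $y_0=\delta$ and $y_k=2^{k-1}\delta$ for $1\le k\le n+1$, so that $y_{n+1}=y_0+\dots+y_n=1/4$. The \emph{main} resources are $a_k,b_k$ for $0\le k\le n$, $d_k$ for $0\le k\le n+1$, and $f$. The populations, their masses, and the options they use in two states are as follows.

\begin{center}
\begin{tabular}{l|c|c|c}
population & mass & state $0$ & state $1$\\
\hline
$P_k$, $0\le k\le n$ & $y_k$ & $\{d_k\}$ & $\{a_k,b_k\}$\\
$Q$ & $y_0$ & $\{a_0\}$ & $\{f\}$\\
$Q_0$ & $y_0$ & $\{b_0\}$ & $\{d_1\}$\\
$Q_k$, $1\le k\le n$ & $2y_k$ & half on $\{a_k\}$, half on $\{b_k\}$ & $\{d_{k+1}\}$
\end{tabular}
\end{center}

\noindent
Each population may choose among all the options in its row. On day $i\in\{1,\dots,K\}$ the populations $P_0$ and $Q$ each receive an extra mass $2i\delta$, which in both states is placed on $\{d_0\}$ and on $\{f\}$, respectively. The total mass is at most $1/4+1/2+4K\delta=1$. Let $x^{i\sigma}$ be the load vector on day $i$ in state $\sigma$.

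The resources $a_k$ and $b_k$, and the resources $d_k$ with $1\le k\le n$, have load $y_k$ on all days and in both states. They are therefore of type (A), whatever costs we give them. The loads of $d_0$ and $f$ lie in $\{2i\delta,(2i+1)\delta\}$. The load of $d_{n+1}$ is $\sigma/4$, so $\|x^{i0}-x^{i1}\|\ge1/4>2/10$.

\emph{The costs.} In the two realizations an option may also use \emph{auxiliary} resources. Each of them has a fixed, positive, strictly increasing cost function, and so is of type (A). Together they add at most $1$ to the cost of any option. For each $(i,\sigma)$ we now choose the costs $\tau=\tau^{i\sigma}$ of the main resources so that every population is indifferent among its options.

Let $\tau(d_{n+1})=4+\sigma$, which makes $d_{n+1}$ of type (A). For $k=n,\dots,1$, the indifference of $Q_k$ determines $\tau(a_k)$ and $\tau(b_k)$, and then that of $P_k$ determines $\tau(d_k)$. By induction,
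\[
\tau(a_k),\,\tau(b_k)\ge\tau(d_{k+1})-1\ge3,\qquad\tau(d_k)\ge\tau(a_k)+\tau(b_k)-1\ge4 .
\]
The indifference of $Q_0$ determines $\tau(b_0)\ge3$. Finally let $\tau(f)=i\Gamma$ for a large constant $\Gamma$, and determine $\tau(a_0)$ from $Q$ and $\tau(d_0)$ from $P_0$. These last three costs are $i\Gamma+O(1)$ as $\Gamma\to\infty$, and the others do not depend on $\Gamma$. For large $\Gamma$, all the main costs are at least $3$, and $d_0$ and $f$ are of type (B).

(a) Represent the main resources by vertex-disjoint edges. The populations $P_k$ form the first OD pair, and the remaining populations form the second. Each population has a starting vertex. For $P_0$ and $Q$ it is the origin of their pair. For every other population it is a new vertex, reached from the origin by an \emph{entry edge}. For each option, add auxiliary edges that lead from the starting vertex through the main edges of the option, $a_k$ before $b_k$, to the destination of the pair. An option has at most three auxiliary edges, and we give each of them the cost function $(1+y)/6$. The network is acyclic and has $O(n)$ edges.

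The entry edges have constant loads, so they are of type (A). Choose their costs so that all the populations of an OD pair pay the same total. These costs are $i\Gamma+O(1)$, hence positive. Every path of the first pair corresponds to an option. The only other paths of the second pair traverse $a_k$ and then $b_k$. Since $\tau(b_k)\ge3$, such a path is more expensive than the one that goes to the destination right after $a_k$. Thus only cheapest paths are used, and Lemma~\ref{lem:bits} applies.

(b) Let $Q,Q_0,\dots,Q_n$ be singleton commodities without auxiliary resources. Take $W,a,b,d$ from Lemma~\ref{lem:triple}. The strategy set of $P_k$ is a copy of $\cT$ in which $a,b,d$ become $a_k,b_k,d_k$, and all other elements are private to $P_k$. Choose positive weights $\zeta_r$ on $W\setminus\{a,b,d\}$ with distinct subset sums and total less than $1/2$. The two options of $P_k$ are realized by the lightest members of $\cT$ inside $W$ with traces $\{d\}$ and $\{a,b\}$.

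A private copy of $r\in W$ is auxiliary, with cost function $\zeta_r+\gamma y$. We take $\gamma>0$ so small that these two members remain the cheapest with their traces, and that the auxiliary cost stays below $1$. The private copies of elements outside $W$ have zero load, and we give them a prohibitive cost. Any other trace strictly contains $\{d\}$ or $\{a,b\}$, which adds at least $3$ to the cost of the main resources. Again only cheapest strategies are used, and Lemma~\ref{lem:bits} applies.
\end{proof}

\begin{remark}
Consider a class of strategy sets that contains those of all singleton commodities and is closed under relabeling. By Theorems~\ref{thm:forecast}(b) and~\ref{thm:exponential}(b), the structures built from this class have $M(\eps)$ polynomial in $m$ and $1/\eps$ if and only if the class consists of matroids. By Theorem~\ref{thm:equivalence}, this is also the condition for all these structures to have monotone loads for all costs in $\cC$.
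\end{remark}

\section{Summary and open problems}\label{sc:summary}

With continuous strictly increasing costs and bounded total demand, the equilibrium loads of every nonatomic congestion game can be forecast at an almost one-dimensional rate without knowing the costs. When each resource has captive traffic, monotonicity is exactly what removes the logarithm from this rate and what makes every calibration safe. The dependence on the number of resources is polynomial for matroids and for one origin, and it can be exponential just outside either class.

A first open problem concerns structures that are monotone for all costs but lack captive commodities. They need not be matroid structures, as series-parallel networks show, and we do not know whether $M(\eps)$ is polynomial in $m$ and $1/\eps$ for all of them. The block decomposition of Chen, Wang, and Yu (2026) is a natural starting point.

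A second problem is computational. We do not know whether, in single-origin networks, a polynomial-time rule can attain the dependence on $\eps$ given by Theorem~\ref{thm:forecast}.

\appendix

\section{Supplementary proofs}\label{sc:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $w=z-x$. In a single-origin network $w$ is a circulation, hence a positive combination of conforming signed cycles $u_i\in\{0,\pm1\}^{\cR}$. For small $\alpha>0$, the vectors $x+\alpha u_i$ and $z-\alpha u_i$ satisfy flow conservation and lie between $x$ and $z$ in each coordinate. So they belong to $\cX_\mu$.

For the other cases, take flows that induce $x$ and $z$, and match their masses within each commodity. This gives $w=\sum_k\lambda_kv_k$ with $\lambda_k\ge0$ and $v_k=\mathbf 1_{s'_k}-\mathbf 1_{s_k}$, where the same commodity uses $s_k$ in the first flow and $s'_k$ in the second. Each $v_k$ is feasible at $x$, and each $-v_k$ is feasible at $z$. The feasible vectors at a point form a convex cone.

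In a matroid structure there is a bijection $r'\mapsto r$ from $s_k\setminus s'_k$ to $s'_k\setminus s_k$ such that every $(s_k\setminus\{r'\})\cup\{r\}$ is a basis (Brualdi, 1969). So $w$ is a nonnegative combination of vectors $e_r-e_{r'}$ that are feasible at $x$. Regard the coefficients as a flow on the arcs $(r',r)$, and decompose it into cycles and into paths from $\{r:w_r<0\}$ to $\{r:w_r>0\}$. A cycle contributes zero. A path contributes a positive multiple of a vector $e_r-e_{r'}$ that is feasible at $x$ and conforms to $w$.

In general, let $V$ be the matrix with columns $v_k$. The vectors $y\ge0$ such that $Vy$ conforms to $w$ form a pointed polyhedral cone that contains $\lambda$. Write $\lambda$ as a sum of vectors on extreme rays of this cone. Let $y$ be one of them, with support $J$. By extremality there is a set $I$ of $|J|-1$ rows such that $V_{I,J}$ has full row rank and $V_{I,J}\,y_J=0$. After a positive rescaling, the entries of $y_J$ are the signed maximal minors of $V_{I,J}$, up to a common sign. Then each entry of $u=Vy$ is zero or, up to sign, a minor of $V$. So $u$ is integral, and $\|u\|\le m^{m/2}$ by Hadamard's inequality. It conforms to $w$, it is feasible at $x$, and $-u$ is feasible at $z$. Omitting the vectors $u$ that vanish gives the decomposition.
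\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
Since the basis exchange axiom fails, there are $X,Y\in\cT$ and $p\in X\setminus Y$ such that $(X\setminus\{p\})\cup\{q\}\notin\cT$ for all $q\in Y\setminus X$. Among the members $Z\subset(X\cup Y)\setminus\{p\}$ of $\cT$, choose one for which $Z\setminus X$ is inclusion-minimal, and let $W=X\cup Z$. The set $Z\setminus X$ is nonempty because $\cT$ is an antichain.

If $|Z\setminus X|\ge2$, let $d=p$ and choose $a,b\in Z\setminus X$. By minimality, a member contained in $W$ that avoids $d$ includes $Z\setminus X$. The traces of $X$ and $Z$ are $\{d\}$ and $\{a,b\}$.

If $Z\setminus X=\{q\}$, then $Z$ is a proper subset of $(X\setminus\{p\})\cup\{q\}$, so $|X\setminus Z|\ge2$. Let $d=q$ and choose $a,b\in X\setminus Z$. The only member contained in $W$ that avoids $d$ is $X$. The traces of $Z$ and $X$ are $\{d\}$ and $\{a,b\}$.
\end{proof}

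\section{List of symbols}\label{sc:symbols}

\begin{tabular}{p{.12\textwidth}p{.8\textwidth}}
$\cA_N$ & catalog of maps in Theorem~\ref{thm:catalog}\\
$\cC$ & set of continuous, strictly increasing cost vectors\\
$c^g$ & costs in the presence of background loads $g$\\
$\cD$ & set of demand vectors of total mass at most one\\
$E(\eps)$ & number of errors larger than $\eps$\\
$L$ & sensitivity of the equilibrium to background loads\\
$\ell(N)$ & upper bound on $N^{-1}\log_2|\cA_N|$\\
$m$ & number of resources\\
$M(\eps)$ & least bound on $E(\eps)$ that a rule can guarantee\\
$x(\mu;c)$ & equilibrium load vector\\
$\cX_\mu$ & polytope of feasible load vectors\\
$\kappa$ & $1$ for matroid structures and single-origin networks, $m^{m/2}$ otherwise\\
$\Psi_\theta$ & piecewise linear potential with slopes $\theta$
\end{tabular}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

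Ackermann, H., R\"oglin, H., and V\"ocking, B. (2009). Pure Nash equilibria in player-specific and weighted congestion games. \emph{Theoret. Comput. Sci.}, 410.

Attouch, H. (1996). Viscosity solutions of minimization problems. \emph{SIAM J. Optim.}, 6.

Beckmann, M., McGuire, C.~B., and Winsten, C.~B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.

Beigman, E. and Vohra, R. (2006). Learning from revealed preference. In \emph{Proc. ACM EC}.

Bertsimas, D., Gupta, V., and Paschalidis, I.~C. (2015). Data-driven estimation in equilibrium using inverse optimization. \emph{Math. Program.}, 153.

Bhaskar, U., Ligett, K., Schulman, L.~J., and Swamy, C. (2014). Achieving target equilibria in network routing games without knowing the latency functions. arXiv:1408.1429.

Braess, D. (1968). \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung}, 12.

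Brualdi, R.~A. (1969). Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1.

Cardoso, I., Venturato, L., and Walpen, J. (2025). Learning from user's behaviour of some well-known congested traffic networks. arXiv:2508.14804.

Chen, X., Wang, C., and Yu, D. (2026). A combinatorial characterization of immunity to the strong Braess paradox. arXiv:2611.20640.

Cominetti, R., Dose, V., and Scarsini, M. (2023). Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434.

Cook, W., Gerards, A.~M.~H., Schrijver, A., and Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34.

Englert, M., Franke, T., and Olbrich, L. (2010). Sensitivity of Wardrop equilibria. \emph{Theory Comput. Syst.}, 47.

Fisk, C. (1979). More paradoxes in the equilibrium assignment problem. \emph{Transportation Res. B}, 13.

Fujishige, S., Goemans, M.~X., Harks, T., Peis, B., and Zenklusen, R. (2017). Matroids are immune to Braess' paradox. \emph{Math. Oper. Res.}, 42. Numbering as in arXiv:1504.07545.

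Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. In \emph{Proc. COLT}.

Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18.

Granot, F. and Veinott, A.~F., Jr. (1985). Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.}, 10.

Hall, M.~A. (1978). Properties of the equilibrium state in transportation networks. \emph{Transportation Sci.}, 12.

Hochbaum, D.~S. and Shanthikumar, J.~G. (1990). Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37.

Jungel, K., Paccagnan, D., Parmentier, A., and Schiffer, M. (2024). WardropNet: Traffic flow predictions via equilibrium-augmented learning. arXiv:2410.06656.

Kimber, D. and Long, P.~M. (1995). On-line learning of smooth functions of a single variable. \emph{Theoret. Comput. Sci.}, 148.

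Kot{\l}owski, W., Koolen, W.~M., and Malek, A. (2016). Online isotonic regression. In \emph{Proc. COLT}.

Lin, H., Roughgarden, T., Tardos, \'E., and Walkover, A. (2011). Stronger bounds on Braess's paradox and the maximum latency of selfish routing. \emph{SIAM J. Discrete Math.}, 25.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.}, 2.

Maass, W. and Tur\'an, G. (1994). How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, vol.~1. MIT Press.

Wardrop, J.~G. (1952). Some theoretical aspects of road traffic research. \emph{Proc. Inst. Civil Engineers, Part II}, 1.

Zadimoghaddam, M. and Roth, A. (2012). Efficiently learning from revealed preference. In \emph{Proc. WINE}.

\endgroup
\end{document}
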